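\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\collapse}{\mathrm{NP}\subseteq\mathrm{P/poly}}
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1.}\ }
\newcommand{\qed}{\hfill$\Box$}

\title{Which belief change operators keep\\ doxastic states small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A history of lexicographic revisions may store a doxastic state in little
space. The next change of beliefs may destroy this. This article studies which
operators avoid it, among those that depend only on how their inputs compare
models. The criterion is Arrow's independence of irrelevant alternatives,
relaxed by allowing some fixed models called landmarks. If the new state may
evaluate the old formulae but not look inside them, the overhead of a change is
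polynomial exactly when the landmarks are polylogarithmically many in the
number of equivalence classes. This needs no complexity assumption. For change
operators defined by a first-order condition or a finite automaton, the
restriction is lifted. Either the landmarks are bounded and the result has a
lexicographic history of quadratic size, or no representation with
polynomial-time comparisons always stores the result in polynomial space,
unless $\collapse$. Whether the landmarks are bounded is decidable. In belief
merging, forms of Arrow's theorem hold with a bound on space in place of
independence. For example, no anonymous Pareto operator keeps states small
unless $\collapse$.
\end{abstract}

\section{Introduction}

A car does not start. The battery is the first suspect. The fuel pump is the
second. The two together are the third. Then the headlights turn on, and the
list has to be redone.

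It can be redone drastically: every scenario with a good battery goes before
every scenario with a dead one. It can be redone gently: every scenario with a
good battery moves up one place.

The gentle way looks cheaper. But a car has hundreds of parts, and nobody holds
the list of their combinations, only a few rules that generate it. The drastic
change adds one rule. The gentle change asks which place is the next, and the
rules do not readily tell. Between two scenarios may lie a third that nobody
has thought of.

The list is a doxastic state, a connected preorder of propositional models.
Liberatore~\cite{lib23} compared four ways of storing it and found histories of
lexicographic revisions to be the most compact. Several operators have been
reduced to lexicographic revision, one at a time~\cite{lib21}. The question
behind these results is whether an agent can keep its state small while
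changing it. This depends on the operator, and the possible operators are
infinitely many.

What decides is a weak form of independence. Lexicographic revision compares
two models by looking only at how its inputs compare them. Natural revision
also looks at a third model, a minimal one of the new formula. The third model
is the same for all pairs. Such models are here called \emph{landmarks}. The
results concern operators that are insensitive to renaming and duplicating
models.

\begin{description}

\item[All operators, opaque translations.] A translation is opaque if it uses
the old formulae only by evaluating them. A change operator has polynomial
opaque translations if and only if its landmarks are polylogarithmically many
in the number of classes (Theorem~\ref{main}). Whole sequences of such changes
then have polynomial lexicographic histories, if subformulae are shared
(Theorem~\ref{sequences}). Under the Darwiche--Pearl postulates, such an
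operator acts piecewise like natural, restrained or lexicographic revision
(Theorem~\ref{three}).

\item[Finite-state operators, all representations.] These include all change
operators with a first-order definition. If their landmarks are bounded,
lexicographic histories store their results in quadratic space. Otherwise, no
representation with polynomial-time comparisons achieves polynomial space,
unless $\collapse$. Which case holds is decidable (Theorem~\ref{dichotomy}).

\item[Merging.] A merging operator with polynomial opaque histories is a
dictatorship, possibly inverse or trivial, on each of a few blocks
(Theorem~\ref{piecewise}). Two further results hold for all representations
with polynomial-time comparisons, unless $\collapse$. A compact Pareto operator
has local dictators almost everywhere on independent inputs of infinitely many
sizes (Theorem~\ref{local}). It is never anonymous (Theorem~\ref{anonymous}).

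\end{description}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
operator & landmarks & compact\\ \hline
lexicographic revision, refinement & 0 & yes\\
natural revision, restrained revision & at most 1 & yes\\
natural contraction & at most 2 & yes\\
one-improvement & unbounded & no\\
Darwiche--Pearl revision without empty ranks & unbounded & no\\
lexicographic and STQ-lex contraction & unbounded & no
\end{tabular}
\caption{Some known operators. ``No'' means no unless $\collapse$.}
\label{known}
\end{table}

Table~\ref{known} shows where some known operators fall.

Section~\ref{definitions} defines operators, landmarks and the two ways of
measuring space. Section~\ref{opaque} characterizes opaque translations.
Section~\ref{arbitrary} covers arbitrary representations, and
Section~\ref{merging} covers merging. Section~\ref{related} discusses earlier
work, and Section~\ref{conclusions} what remains open. Proofs are in
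Appendix~\ref{proofs}.

\section{Definitions}
\label{definitions}

An \emph{order} is a connected preorder. In an order of the models over a
finite alphabet, $I\leq J$ means that $I$ is at least as believed as $J$. An
order is \emph{flat} if all its elements are equivalent.

\subsection{Histories}

A \emph{history} is a sequence of formulae $S=[S_1,\ldots,S_m]$. The \emph{key}
of a model is the binary number $b_1\ldots b_m$, where $b_j$ is $0$ if the
model satisfies $S_j$ and $1$ otherwise. The history orders the models by their
keys. This is the result of lexicographically revising~\cite{spo88,nay94} the
flat order by $S_m$, then by $S_{m-1}$, and so on. Every order has a
history~\cite{lib23}.

The \emph{rank} of a model is the position of its equivalence class, counting
from $1$ and counting only nonempty classes. Keys may have gaps, ranks do not.

\subsection{Operators}

A \emph{profile} is a tuple of $d$ orders over the same alphabet. The
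\emph{point} of a model is the vector $x=(x(1),\ldots,x(d))$ of its ranks. The
\emph{pattern} of the profile is the set of the points of all models.

\begin{definition}
An \emph{operator} of arity $d$ assigns to every pattern $X$ an order $\preceq$
on $X$. Its \emph{result} on a profile compares two models as $\preceq$
compares their points.
\end{definition}

This only says that the result does not depend on the names of the models, nor
on how many of them share a point. No postulate is assumed, nor computability.
The strict part of $\preceq$ is $\prec$ and its equivalence is $\sim$. The
arity is always a constant.

A \emph{change operator} takes an order and a consistent formula $A$. It is an
operator of arity two whose second input is the history $[A]$. The
\emph{$A$-point} $(i,1)$ stands for the models of $A$ of rank $i$, and the
\emph{$\neg A$-point} $(i,2)$ for the other models of rank $i$. A contraction
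by $B$ is regarded as a change by $A=\neg B$.

\subsection{Landmarks}

Let $\sigma(x,y)$ be the vector of the signs of $y(i)-x(i)$. It tells how each
input compares $x$ and $y$.

\begin{definition}
Let $L\subseteq X$ be a set of points, the \emph{landmarks}. Two points $x$ and
$x'$ are \emph{alike} if $\sigma(x,z)=\sigma(x',z)$ for all $z\in L$. The set
$L$ \emph{suffices} if $x\preceq y$ is equivalent to $x'\preceq y'$ whenever
$x$ and $x'$ are alike, $y$ and $y'$ are alike, and
$\sigma(x,y)=\sigma(x',y')$. The least size of a set that suffices is
$\lambda(X)$.
\end{definition}

The set $X$ always suffices. The empty set suffices when $\sigma(x,y)$ alone
determines the comparison, which is independence of irrelevant alternatives
within the profile. An operator has \emph{few landmarks} if $\lambda(X)$ is
bounded by a polynomial in $\log|X|$. It has \emph{bounded landmarks} if
$\lambda(X)$ is bounded by a constant.

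Lexicographic revision needs no landmark. Neither does refinement, which splits
every class and puts its models of $A$ first. Natural revision~\cite{bou96}
moves the least $A$-point to the front. Restrained revision~\cite{bm06} does
the same after refining. For both, this point suffices. Natural contraction
merges it with the first class, so a point of that class is a second landmark.

\subsection{Two ways of measuring space}

In both ways, the inputs are given as histories.

The first way charges only for what is built on top of the input formulae. An
\emph{opaque circuit} is a Boolean circuit that may contain \emph{calls}. A
call is a gate that receives a model and returns the value of one of the input
formulae on it. That model may be computed by the circuit in any way. The size
is the number of gates, wires and outputs.

\begin{definition}
An \emph{opaque history} for a profile is an opaque circuit that maps models to
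binary numbers ordered as in the result. An \emph{opaque comparator} is an
opaque circuit that tells whether $I\leq J$ holds in the result. An operator
has \emph{polynomial} opaque histories, or comparators, if every profile of $m$
formulae over $n$ variables has one of size polynomial in $n+m$.
\end{definition}

The circuit may be chosen with full knowledge of the profile. It cannot in
general contain the text of the formulae, since the bound does not depend on
their length.

The second way is plain size.

\begin{definition}
A \emph{representation} is a polynomial-time algorithm that takes a string and
two models $I$ and $J$, and tells whether $I\leq J$ in the order the string
stands for. An operator is \emph{compact} in it if the result on every profile
of histories has a string of length polynomial in the size of the profile,
alphabet included.
\end{definition}

Histories, sequences of levels, weighted bases and comparison circuits are all
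representations. Negative results on compactness hold unless $\collapse$, an
inclusion that would collapse the polynomial hierarchy~\cite{kl80}.

\section{Opaque translations}
\label{opaque}

\subsection{From landmarks to histories}

A change operator with few landmarks cuts the order into few pieces and
rearranges them. A \emph{segment} is an interval of ranks. Its \emph{groups}
are the set of its $A$-points and the set of its $\neg A$-points, when
nonempty. A division into \emph{blocks} is a partition $B_1,\ldots,B_\beta$ of
the points such that $x\prec y$ whenever $x$ is in an earlier block than $y$.

\begin{lemma}
\label{blocks}
For every change operator and pattern $X$, the ranks divide into at most
$9(2\lambda(X)+1)$ segments such that:
\begin{enumerate}
\item[(a)] the comparison of two points depends only on their groups and on the
comparison of their ranks;
\item[(b)] $X$ divides into blocks that are unions of groups, and each block is
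ordered lexicographically by $(\epsilon\,x(1),\eta\,x(2))$ for its own
$\epsilon,\eta\in\{-1,0,1\}$.
\end{enumerate}
\end{lemma}

The new history names the block first and orders its inside next.

\begin{lemma}
\label{translation}
Let a change operator be applied to a history of $m$ formulae and to a formula,
of total size $s$ and with pattern $X$. Let $k=\lambda(X)+1$. The result has a
history of $m+O(k)$ formulae and size $O(ks^2)$. If subformulae are shared,
this history adds only $O(k(m+1))$ connectives to the inputs.
\end{lemma}

A polynomial growth at each step could still be exponential over many steps.
This does not happen.

\begin{theorem}
\label{sequences}
Let the flat order be changed by $A_1,\ldots,A_T$, possibly with a different
operator at each step. Let fewer than $k$ landmarks suffice at each step, and
let $s=k+\sum_t|A_t|$. The final order has a history of size $s+O(k^2T^2)$ if
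subformulae are shared, and one of size $s^{O(\log s)}$ if they are not.
\end{theorem}

\subsection{From histories to landmarks}

A circuit sees keys, while the operator acts on ranks. A small circuit can
remember the ranks of only a few keys. Elsewhere, it confuses a point with its
neighbors. The following configurations turn this confusion into an error.

\begin{definition}
A \emph{loop} of length $h$ is a sequence of pairs of points
$(x_1,y_1),\ldots,(x_h,y_h)$ such that:
\begin{itemize}
\item $x_t\preceq y_t$ for all $t$, and $x_t\prec y_t$ for some $t$;
\item for each coordinate $i$, some pair has $x_t(i)<y_t(i)$ if and only if
some pair has $x_t(i)>y_t(i)$.
\end{itemize}
A set of landmarks \emph{breaks} the loop if $y_t$ and $x_{t+1}$ are not alike
for some $t$, where $x_{h+1}=x_1$.
\end{definition}

A set that breaks all loops of length two suffices. Indeed, a failure to
suffice is some $x\preceq y$ and $y'\prec x'$ that make $(x,y),(y',x')$ an
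unbroken loop.

\begin{lemma}
\label{lower}
For every $d$ and $h\geq2$ there is a constant $c$ with the following property.
Let $X$ be a pattern of $N\geq2$ points for an operator of arity $d$, possibly
a change operator. Assume that every profile with pattern $X$ and at most
$c\log N$ variables and formulae has an opaque history of size at most $s$,
where $s\geq2$. Then some set of at most $c\,s\log(s+\log N)$ landmarks breaks
all loops of length $h$. For $h=2$, the same holds with comparators in place of
histories.
\end{lemma}

\subsection{The characterization}

The two directions match.

\begin{theorem}
\label{main}
An operator of any arity has polynomial opaque comparators if and only if it
has few landmarks. For a change operator, both conditions are equivalent to
having polynomial opaque histories.
\end{theorem}

The Darwiche--Pearl postulates~\cite{dp97} preserve the order among the models
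of $A$ and among those of $\neg A$. They also preserve $I<J$ and $I\leq J$ when
$I$ satisfies $A$ and $J$ does not. They allow a great many ways of
interleaving the two kinds of models. Away from the landmarks, three are left.

\begin{theorem}
\label{three}
Let a change operator satisfy the Darwiche--Pearl postulates. The ranks of every
pattern $X$ divide into $O(\lambda(X)+1)$ segments such that, on the models of
each segment, the result is the input order, its refinement by $A$, or its
lexicographic revision by $A$.
\end{theorem}

These are what natural, restrained and lexicographic revision do outside the
minimal models of $A$. By Theorem~\ref{main}, polynomial opaque translations
force the number of segments to be polynomial in the number of variables.

\section{Arbitrary representations}
\label{arbitrary}

The hard profiles of Lemma~\ref{lower} contain long formulae. The lemma
therefore does not exclude that looking inside short formulae helps. This
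section excludes it for a wide class of change operators.

\subsection{Finite-state operators}

The pattern of a change operator is a word. Its $i$-th letter is $\mathsf a$ if
class $i$ contains only models of $A$, $\mathsf b$ if it contains only models
of $\neg A$, and $\mathsf c$ if it contains both. A \emph{marked word} also
singles out two points $x$ and $y$. Each mark is written on its letter,
together with its second coordinate.

\begin{definition}
A change operator is \emph{finite-state} if the marked words with $x\preceq y$
form a regular language.
\end{definition}

Operators are usually defined by a first-order condition on $I$ and $J$, built
from the old order, satisfaction of $A$, connectives and quantifiers over
models. The definition of natural revision in~\cite{lib23} is an example. Such
a condition cannot distinguish models with the same point. It is therefore a
first-order property of the marked word, and defines a regular
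language~\cite{buc60}.

\subsection{Switches}

What makes a state large is a comparison that flips when unrelated models are
added nearby, and does so all along the order.

\begin{definition}
A \emph{switch} of a change operator comprises words $u$, $v$, $z$ and two
markings $\omega$ and $\omega^*$ of positive powers of $v$. Either each of them
carries both marks, or each carries the same one and the other is at a fixed
place in $u$ or $z$. The requirements are:
\begin{itemize}
\item $\omega$ results from $\omega^*$ by deleting some unmarked points and the
classes left empty;
\item $x\preceq y$ has the same truth value in all marked words
$uv^k\omega v^lz$ with $k,l\geq0$, and the opposite value in all marked words
$uv^k\omega^*v^lz$.
\end{itemize}
\end{definition}

A short history can contain a copy of the switch for every instance of
satisfiability of a given size. The deleted points are present exactly for the
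satisfiable instances.

\begin{lemma}
\label{hard}
A change operator with a switch has unbounded landmarks. It is compact in no
representation, unless $\collapse$.
\end{lemma}

For finite-state operators, this is the only obstacle.

\begin{lemma}
\label{pump}
From the automaton of a finite-state operator one can compute a number $R$ such
that the operator has a switch if $\lambda(X)\geq2R$ for some pattern $X$.
\end{lemma}

\begin{theorem}
\label{dichotomy}
Let a change operator be finite-state.
\begin{enumerate}
\item If its landmarks are bounded, its results have histories of size
quadratic in the size of the inputs.
\item Otherwise, it is compact in no representation, unless $\collapse$.
\item Whether its landmarks are bounded is decidable from its automaton.
\end{enumerate}
\end{theorem}

Unless $\collapse$, a finite-state operator that is compact in some
representation is therefore compact in lexicographic histories.

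The complexity assumption cannot be dropped. Comparing two models after a
first-order change is in the polynomial hierarchy. If $\collapse$, every such
operator is compact in the representation by comparison circuits.

\subsection{Known operators}

Lemma~\ref{hard} does not require the operator to be finite-state.

One-improvement~\cite{kp08} lowers the models of $A$ by one class. The revision
of Darwiche and Pearl~\cite{dp97} lowers the models of $A$ until their least
rank is the minimum, and raises the others by one. It is an operator on orders
if empty ranks are dropped. Lexicographic contraction~\cite{ngo07} merges the
$i$-th lowest models of $A$ with the $i$-th lowest models of $\neg A$. STQ-lex
contraction~\cite{bc16} forms each new class from the remaining models that are
minimal in the order or in its lexicographic revision by $A$.

\begin{corollary}
\label{examples}
These four operators have unbounded landmarks. They are compact in no
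representation, unless $\collapse$.
\end{corollary}

On ranking functions~\cite{spo88}, adding a constant to the models of a formula
only requires storing the formula and the constant. The cost in the first two
operators comes from closing the empty ranks.

\section{Merging}
\label{merging}

Arrow's theorem derives a dictator from independence. Theorem~\ref{main}
derives a form of independence from a bound on space. Longer loops lead from
the bound on space to dictators, on every profile.

Input $i$ is a \emph{dictator} on a set of points if $x(i)<y(i)$ implies
$x\prec y$ on that set. It is an \emph{inverse dictator} if $x(i)<y(i)$ implies
$y\prec x$.

\begin{theorem}
\label{piecewise}
Let an operator have polynomial opaque histories. Every pattern $X$ divides
into a number of blocks polynomial in $\log|X|$, such that each block is flat
or has a dictator or inverse dictator whose rank is not constant on it.
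\end{theorem}

The remaining results need neither opacity nor an automaton. An operator is
\emph{Pareto} if $x(i)\leq y(i)$ for all $i$ implies $x\preceq y$, and
$x(i)<y(i)$ for all $i$ implies $x\prec y$. Orders of $N$ classes each over
disjoint variables have the \emph{full pattern} $\{1,\ldots,N\}^d$. A
\emph{window} of side $t$ in it is a product of $d$ intervals of $t$
consecutive ranks.

\begin{theorem}
\label{local}
Let a Pareto operator be compact in some representation. Unless $\collapse$,
for every $t$ and every $\varepsilon>0$ there are infinitely many $N$ such that
at most a fraction $\varepsilon$ of the windows of side $t$ of
$\{1,\ldots,N\}^d$ have no dictator.
\end{theorem}

The dictator may change from window to window. This leaves room for
\emph{anonymous} operators, whose result does not change when the inputs are
permuted. A separate argument excludes them.

\begin{theorem}
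\label{anonymous}
An anonymous Pareto operator of arity at least two is compact in no
representation, unless $\collapse$.
\end{theorem}

Merging by the sum, the maximum or the leximax of the ranks are instances.

\section{Related work}
\label{related}

The closest work is by Liberatore, who compared the size of four
representations~\cite{lib23} and reduced ten operators to lexicographic
revision~\cite{lib21}. Rott~\cite{rot09} implemented twenty-seven operators on
prioritized bases. These constructions treat individual operators.
Lemma~\ref{translation} is a general construction of the same kind, and
Theorems~\ref{main} and~\ref{dichotomy} delimit when one exists.

Cadoli, Donini, Liberatore and Schaerf~\cite{cdls99} proved that several
specific revisions have no polynomial-size result unless the polynomial
hierarchy collapses. They measure the revised knowledge base rather than the
order. The device of encoding all satisfiability instances of a size in one
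input comes from this line of work and goes back to Kautz and
Selman~\cite{ks92}.

Glaister~\cite{gla98} used independence of irrelevant alternatives in belief
revision. Chandler and Booth~\cite{cb19} proved that the Darwiche--Pearl
postulates, neutrality and two independence axioms leave only natural,
restrained and lexicographic revision. Theorem~\ref{three} is a piecewise
counterpart of their result. Independence is an axiom there, while here it
follows from a bound on space.

Dictators are from Arrow~\cite{arr63} and inverse dictators from
Wilson~\cite{wil72}. Sen~\cite{sen70} gave a version for numerical utilities
that are not comparable across individuals, as keys are here. Campbell and
Kelly~\cite{ck00} weakened independence by letting a comparison depend on
further alternatives. Mata D\'{\i}az and Pino P\'erez~\cite{mp17} proved
Arrow-style theorems for merging epistemic states. These results assume some
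form of independence and do not involve size.

The proof of Lemma~\ref{lower} uses the piercing theorem for unions of
intervals, due to Tardos and Kaiser, in the form proved by Alon~\cite{alo98}.
Defeating all small circuits with one random oracle is a standard
method~\cite{gt00}. Loops resemble the cycles used in termination analysis by
monotonicity constraints~\cite{ben10}. Lemma~\ref{pump} uses the usual Ramsey
argument for finding idempotent factors in a word.

\section{Conclusions}
\label{conclusions}

An operator keeps states small if it decides each comparison from the two
models and a few landmarks. The converse holds for all operators when
translations are opaque. It holds for all representations when the operator is
a finite-state change operator, unless $\collapse$. In both settings,
lexicographic histories handle every change operator that can be handled at
all. Operators that move models by one class or match classes by position
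cannot, and neither can anonymous Pareto merging.

The results have limits. They concern space, and landmarks may be hard to find.
The hard inputs are produced by lexicographic revisions, so an agent that only
ever uses one other operator may never meet them. States richer than an order
are not covered.

Three questions remain. The first is whether Theorem~\ref{sequences} holds with
a polynomial bound when subformulae are not shared. The second is an exact
condition for merging operators to have polynomial opaque histories, since
Theorem~\ref{piecewise} only gives a necessary one. The third is how far beyond
finite automata the dichotomy extends.

\appendix
\section{Proofs}
\label{proofs}

\proofof{Lemma~\ref{blocks}}
Take $\lambda(X)$ landmarks that suffice. Make the rank of each a segment, and
make each maximal interval of the other ranks a segment. These segments are at
most $2\lambda(X)+1$. Points of the same group are alike, so (a) holds. It
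still holds when segments are split. By (a), each group is increasing in the
rank, decreasing, or flat.

Two groups \emph{compare uniformly} if the same one of $\prec,\sim,\succ$ holds
between every point of the first and every point of the second. By (a), groups
of different segments do. A segment is \emph{woven} if it is ordered by
$(\epsilon x(1),\eta x(2))$ with $\epsilon\neq0$, and it contains $A$-points
$x,x'$ and a $\neg A$-point $y$ with $x\prec y\prec x'$.

Each segment is now split into at most nine. Each of these is woven, or has one
group, or has two groups that compare uniformly. A single class is always of
one of the last two kinds.

Pick the $A$-point $x_1$ of least rank in the segment, then the $\neg A$-point
$y_1$ of least rank strictly above it, then $x_2$, $y_2$ and $x_3$ in the same
way. If this fails, at most four points have been picked. Make their ranks
segments of their own. The remaining intervals are at most five, and have one
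group each.

If all five points exist, let $\alpha$ be the outcome of comparing an $A$-point
of the segment with a $\neg A$-point of higher rank in it. Let $\alpha'$ be the
outcome with a $\neg A$-point of lower rank.

\begin{itemize}

\item If $\alpha$ is $\sim$, then $x_2\sim y_2\sim x_1\sim y_1$. If $\alpha'$
is $\sim$, then $x_2\sim y_1\sim x_3\sim y_2$. Either way both groups are flat
and equivalent to each other.

\item If $\alpha$ and $\alpha'$ are strict and opposite, then $x_1,y_1,x_2,y_2$
is strictly increasing or strictly decreasing. By (a), all points of different
ranks compare in that direction, and all classes with two points are ordered in
the same way. The segment is woven.

\item If they are strict and equal, say $\prec$, then either the groups compare
uniformly or every class with an $A$-point $x$ and a $\neg A$-point $y$ has
$y\preceq x$. Two such classes would give
$y\preceq x\prec y'\preceq x'\prec y$. So there is only one, and it is made a
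segment of its own.

\end{itemize}

Let $U$ be a woven segment with $x\prec y\prec x'$ as above. A point outside
$U$ compares in the same way with $x$ and $x'$. It is therefore strictly below
both or strictly above both. The same then holds with respect to $y$, and by
(a) with respect to all of $U$. So $U$ lies entirely below or entirely above
every other woven segment and every group outside it.

The groups outside the woven segments compare uniformly with each other. If two
of them are equivalent, both are flat. The blocks are the woven segments and
these groups, with equivalent groups joined. Each has the form in (b).\qed

\proofof{Lemma~\ref{translation}}
Comparing the key of a model with a constant takes a formula in which each
$S_j$ occurs at most once. A group of Lemma~\ref{blocks} is described by two
such comparisons and by $A$ or $\neg A$. Let $G_b$ be the disjunction of the
groups of block $b$.

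Let $E^+$ and $E^-$ be the disjunctions of the $G_b$ with $\epsilon=1$ and with
$\epsilon=-1$. Define $H^+$ and $H^-$ from $\eta$ in the same way. The new
history is $[G_1,\ldots,G_\beta,S'_1,\ldots,S'_m,A']$, where
\[
S'_j=(E^+\wedge S_j)\vee(E^-\wedge\neg S_j),\qquad
A'=(H^+\wedge A)\vee(H^-\wedge\neg A).
\]
Every model satisfies exactly one $G_b$, so these formulae order the blocks.
Inside a block, the $S'_j$ give the old key, its bitwise complement or a
constant, according to $\epsilon$. The formula $A'$ does the same according to
$\eta$.

The groups are $O(k)$. The $G_b$ have total size $O(ks)$, and so does each of
the other $m+1\leq s$ formulae. With sharing, each group takes $O(m+1)$
connectives and each other formula a constant number.\qed

\proofof{Theorem~\ref{sequences}}
Apply Lemma~\ref{translation} at each step, starting from the empty history.
The length never exceeds $O(kT)$, so each step adds $O(k^2T)$ connectives. This
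is the first bound.

For the second, let $P$ contain a model of the last class of each segment of
each step. Its size is $O(kT)$. The \emph{position} of a model $I$ in an order
is how it compares with all members of $P$. Each order has at most $2|P|+1$
positions.

The position of $I$ before step $t$ and the value of $A_t$ on $I$ determine the
group of $I$ at that step. By Lemma~\ref{blocks}(a), they also determine its
position after the step. Each formula of the final history originates at some
step as a $G_b$ or as $A'$, with a value determined by the group. At each later
step its value is kept, negated or made false, according to the group.

Its final value is therefore computed by reading the values of $A_1,\ldots,A_T$
in turn, with $W=O(kT)$ states at each step. Passing from a state to another
over an interval of steps is a disjunction, over the state at the midpoint, of
the conjunction of the two halves. This gives a formula with
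$O(W(2W)^{\lceil\log T\rceil})$ occurrences of the $A_t$ and of constants.\qed

\proofof{Lemma~\ref{lower}}
No loop has $y_t=x_{t+1}$ for all $t$, since $\preceq$ is transitive. The set
$X$ therefore breaks all loops, and $s<N$ can be assumed. Constants depend only
on $d$ and $h$. Indices in a loop are modulo $h$.

\medskip\noindent\emph{Disjoint loops.}
Lay the ranks of the $d$ coordinates on $d$ disjoint stretches of a line.
Whenever $y_t(i)\neq x_{t+1}(i)$, take the closed interval between these two
ranks on stretch $i$. The union of these intervals is the \emph{span} of the
loop. It is nonempty and comprises at most $dh$ intervals. A point
\emph{touches} the loop if one of its coordinates is in the span. A landmark
that touches a loop breaks it.

The piercing theorem~\cite{alo98} is as follows. If each set of a finite family
is a nonempty union of at most $D$ closed intervals, and no $\nu+1$ of the sets
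are pairwise disjoint, then some $2D^2\nu$ numbers meet all of them. Here the
numbers can be rounded to ranks, and each rank is a coordinate of a point. It
is therefore enough to bound the maximal number $\nu$ of loops with pairwise
disjoint spans.

Take $\nu$ such loops. Each point touches at most $d$ of them. Fix a point
$o\in X$ and discard the loops it touches. Join two of the remaining loops if a
point of one touches the other. This graph has average degree at most $4dh$, so
it has an independent set of size $K\geq(\nu-d)/(4dh+1)$. Only these $K$ loops
are used from now on. Their spans are disjoint, so $K\leq dN$.

\medskip\noindent\emph{Keys.}
The spans are unions of disjoint maximal intervals, called \emph{components}.
Let $B=2N(h^2+2)$. A rank $j$ outside all components has key $jB$. The ranks of
a component $[a,b]$ will have increasing keys strictly between $aB$ and
$(a+1)B$. Any such assignment is increasing in the rank and uses $O(\log N)$
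bits. The keys of $o$ are the same in all of them.

For a change operator, a span that meets the second stretch contains both its
ranks, so $o$ touches its loop. The second stretch thus has no component. Its
keys are taken to be $0$ and $1$ instead, so that the second input is a single
formula.

Fix a loop and a coordinate $i$. Let $p$ of its pairs have $x_t(i)<y_t(i)$, and
$q$ of them $x_t(i)>y_t(i)$. These numbers are both zero or both positive. Set
$\delta_1=0$. Let $\delta_{t+1}$ be $\delta_t+q$, $\delta_t-p$ or $\delta_t$
when $y_t(i)-x_t(i)$ is positive, negative or zero, respectively. Then
$\delta_{h+1}=\delta_1$, $|\delta_t|\leq h^2$, and $\delta_{t+1}-\delta_t$ has
the sign of $y_t(i)-x_t(i)$.

Define vectors of keys $g_1,\ldots,g_h$ for the loop. If $x_t(i)$ is in a
component $[a,b]$, then $g_t(i)=aB+B/2+N\delta_t$. Otherwise, $g_t(i)$ is the
fixed key of $x_t(i)$.

For each $t$, the keys in the components of the loop can be set so that $x_t$
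has keys $g_t$ and $y_t$ has keys $g_{t+1}$. To see this, note that these
points meet no component of another loop. The ranks $y_t(i)$ and $x_{t+1}(i)$
are either in the same component, or equal and outside all components. In each
component, at most two ranks have a prescribed key. The prescribed keys compare
as the ranks do, differ by at least $N$ if they differ, and are at least $2N$
away from the ends of the allowed range. Since a component has at most $N$
ranks, the other keys fit. Fix one such setting and call it \emph{choice $t$}
for the loop.

\medskip\noindent\emph{A random profile.}
A model comprises a \emph{name} and a \emph{password}. The names are the points
of $X$ and the pairs $(\gamma,t)$ of a loop and an index. Passwords have $\pi$
bits, where $2^\pi\geq(K+2)hN$ and $\pi=O(\log N)$. The variables are
$O(\log N)$.

Draw a password for each name and a choice $t_\gamma$ for each loop $\gamma$,
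all uniformly and independently. The \emph{special} model of a name is the one
with its drawn password. Models are assigned points as follows.

\begin{itemize}
\item The special model of $x\in X$ has point $x$.
\item For $t=t_\gamma$, the special model of $(\gamma,t)$ has the point $x_t$
of $\gamma$, and that of $(\gamma,t+1)$ has the point $y_t$.
\item All other models have point $o$.
\end{itemize}

The input formulae express the bits of the keys of these points. The profile
always has pattern $X$.

\medskip\noindent\emph{A fixed circuit is rarely correct.}
Fix an opaque circuit of size at most $s$. The random values are exposed in
rounds, maintaining two conditions. The keys of each special model with an
exposed password are determined by the exposed choices. No password of a loop
with an unexposed choice is exposed.

A round takes a loop $\gamma$ with an unexposed choice, and exposes the special
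models $I_1,\ldots,I_h$ of its names. It simulates the circuit on each $I_t$ in
turn. A call on a model $I$ is answered as follows.

\begin{itemize}
\item If $I=I_t$, the answer is taken from $g_t$.
\item If the password of its name was exposed before the round, the answer is
the true one.
\item Otherwise, it is checked whether $I$ is special. If not, the answer is
taken from the keys of $o$, which is correct. If so, this is a \emph{hit} and
the simulations stop.
\end{itemize}

A hit exposes a password. The choices that determine the keys of that special
model are exposed too, and they are at most $d$. Every round ends by exposing
$t_\gamma$. The two conditions are maintained, and there are at least $K/(d+1)$
rounds.

Condition on the previous rounds. The unexposed values are still independent.
The choices are uniform. Each password is uniform among the values not yet
excluded by a check, and at most $Khs$ are excluded. Until it makes a hit, the
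simulation on $I_t$ depends only on the previous rounds and on the password of
$I_t$. The probability of a hit in the round is therefore at most
$hs/(2^\pi-Khs)\leq1/2$.

Without a hit, the simulations return numbers $z_1,\ldots,z_h$ that do not
depend on $t_\gamma$. For some $t$, the numbers $z_t$ and $z_{t+1}$ do not
compare as $x_t$ and $y_t$ do. Otherwise $z_1\leq\cdots\leq z_h\leq z_1$ would
hold with a strict inequality. With probability $1/h$, the choice $t_\gamma$ is
this $t$. Then $I_t$ and $I_{t+1}$ have points $x_t$ and $y_t$ and keys $g_t$
and $g_{t+1}$. Their simulations are the true computations, and the circuit is
wrong.

For a comparator and $h=2$, index the loop so that $x_2\prec y_2$. Run a single
simulation on $(I_1,I_2)$, answering from $g_1$ on $I_1$ and from $g_2$ on
$I_2$. Without a hit, it is the true computation under both choices. But
$I_1\leq I_2$ holds in the result under choice $1$ and fails under choice $2$.

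In both cases, each round finds an error with conditional probability at least
$1/(2h)$. The circuit is correct with probability at most
$(1-1/(2h))^{K/(d+1)}$.

\medskip\noindent\emph{Counting.}
There are $2^{O(s\log(s+\log N))}$ opaque circuits of size at most $s$. By
assumption, one of them is correct for each outcome of the draw. Therefore $K$
is $O(s\log(s+\log N))$, and so is $\nu$.\qed

\proofof{Theorem~\ref{main}}
Let $\lambda$ landmarks suffice. A comparator obtains the keys of $I$ and $J$
by calls, and compares them with each other and with the keys of the landmarks.
The outcomes determine the answer. They have at most $3^d(2\lambda+1)^{2d}$
combinations, which are tabulated. Since $|X|\leq2^n$, few landmarks give
polynomial size.

Conversely, polynomial opaque comparators satisfy the assumption of
Lemma~\ref{lower} for $h=2$, with $s$ polynomial in $\log N$. The resulting
landmarks break all loops of length two, so they suffice.

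For a change operator, few landmarks give polynomial opaque histories by
Lemma~\ref{translation}, with calls in place of the input formulae. Two copies
of an opaque history and a comparison of numbers make a comparator.\qed

\proofof{Theorem~\ref{three}}
Take a segment of Lemma~\ref{blocks}. By the postulates, each group is
increasing in the rank. A segment with one group is thus unchanged.

Let its two groups be in different blocks. If the $A$-points come first, the
segment is lexicographically revised. If they come last, the postulates imply
that they all had higher rank than the $\neg A$-points, and the segment is
unchanged.

Let the groups be in the same block, with $\epsilon=1$. The segment is
unchanged if $\eta=0$ and refined if $\eta=1$. If $\eta=-1$, the postulates
imply that none of its classes has two points, and it is unchanged.

If they are in the same block and $\epsilon\neq1$, each group is a single
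point. The segment splits into at most two single classes. By the postulates,
each is unchanged or refined.\qed

\proofof{Lemma~\ref{hard}}
Let $\omega^*$ be a marking of $v^q$. Take any $\lambda$ landmarks in $uv^Kz$,
where $K=(\lambda+1)q$. Some $q$ consecutive copies of $v$ contain no landmark.
Mark them once as in $\omega^*$, and once as in $\omega$ followed by unmarked
copies. Corresponding points are alike and the signs are the same, but the
comparison differs. The landmarks do not suffice.

The second claim uses the following \emph{hiding construction}. Let
$c_1,\ldots,c_r$ be all clauses of three literals over $n$ variables. Further
variables $f=f_1\ldots f_r$ select a set of clauses, also called $f$. Let
$V=\bigwedge_j(f_j\rightarrow c_j)$.

A constant number of further variables name a \emph{slot}, which is a point of
$u$, $\omega^*$ or $z$. The points deleted in $\omega$ are \emph{hidden} slots.
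The others are \emph{visible}. The slot of a model is the one it names, with
two exceptions. If it names no slot, or names a hidden slot and falsifies $V$,
its slot is a fixed visible point of $\omega^*$.

The key of a model is the triple $(0,0,i)$, $(1,f,i)$ or $(2,0,i)$ when its
slot is at position $i$ of $u$, $\omega^*$ or $z$, respectively. The three
fields are written in binary with fixed widths. The model satisfies $A$ if its
slot is an $A$-point. Each bit of the key, and $A$ itself, is a Boolean
function of the slot variables, $V$ and at most one $f_j$. The history and $A$
thus have size polynomial in $n$.

A hidden slot has a model with a given $f$ exactly when $f$ is satisfiable. The
word of the pattern is therefore $u$, followed by one factor for each $f$,
followed by $z$. The factor is $\omega^*$ if $f$ is satisfiable and $\omega$ if
not, without marks. Both are powers of $v$.

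Let $I_f$ and $J_f$ be models that contain $f$ and name the slots marked $x$
and $y$. These slots are visible, so the remaining variables can be set to
false. The two models mark the word as $uv^k\omega^*v^lz$ if $f$ is satisfiable
and as $uv^k\omega v^lz$ if not. Their comparison in the result decides the
satisfiability of $f$.

The profile depends only on $n$. A polynomial string for the result is
therefore polynomial advice for 3-satisfiability.\qed

\proofof{Lemma~\ref{pump}}
Call an interval $H$ of ranks \emph{uniform} if $x\preceq y$ is equivalent to
$x'\preceq y'$ whenever:
\begin{itemize}
\item $x(2)=x'(2)$, $y(2)=y'(2)$ and $\sigma(x,y)=\sigma(x',y')$;
\item $x$ and $x'$ are equal or both in $H$, and the same holds for $y$ and
$y'$.
\end{itemize}
A single rank is uniform. An interval that contains a non-uniform one is
non-uniform.

If the ranks divide into $k$ uniform intervals, then $\lambda(X)\leq k$. Take a
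landmark at the last rank of each. Alike points have the same second coordinate
and lie in the same interval. If $x,x',y,y'$ are all in one interval, its
uniformity applies. Otherwise, replace $x$ by $x'$ and then $y$ by $y'$, using
the uniformity of their two intervals in turn.

Repeatedly remove the shortest non-uniform prefix of the remaining ranks. Each
removed interval is a uniform one plus one rank, and the final remainder is
uniform or empty. If $\lambda(X)\geq2R$, at least $R$ consecutive non-uniform
intervals are therefore removed.

Let $\mu$ map each word, marked or not, to the transformation it induces on the
states of a deterministic automaton for the operator. Color each pair of the
$R+1$ boundaries of these intervals by the image of the unmarked factor between
them. By Ramsey's theorem, a computable $R$ guarantees six boundaries whose
pairs all have the same color $e$. The word is then
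\[
u_0\,v_1v_2v_3v_4v_5\,z_0,
\]
where $v_3$ is non-uniform and $\mu(v_j)=e$ for all $j$. Also
$ee=\mu(v_1v_2)=e$.

Take two pairs that witness the non-uniformity of $v_3$. At most one mark is
outside $v_3$, and it is at the same place in both pairs. If it is in $u_0v_1$
or in $v_5z_0$, let $v=v_3$. Otherwise, let $v=v_2v_3v_4$. Let $u$ and $z$ be
what precedes and follows $v$, including any mark there.

In both cases $\mu(v)=e$, the word $u$ ends with an unmarked factor of image
$e$, and $z$ begins with one. For any marking $\omega$ of a power of $v$ that
carries the remaining marks, the acceptance of $uv^k\omega v^lz$ thus does not
depend on $k$ and $l$. Call it the \emph{value} of $\omega$. The two pairs give
markings $\omega_1$ and $\omega_2$ of $v$ with different values.

These two markings have the same number of marked positions, one or two,
carrying the same marks in the same order. The letters at corresponding marked
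positions are equal, or one of them is $\mathsf c$. For the $j$-th marked
position, let $\tilde v_j$ be a copy of $v$ that carries only its marks, placed
as in whichever of $\omega_1$ and $\omega_2$ has the larger letter there. Set
\[
\omega^*=v\,\tilde v_1\,v
\qquad\mbox{or}\qquad
\omega^*=v\,\tilde v_1\,v\,\tilde v_2\,v .
\]
Both $\omega_1$ and $\omega_2$ result from $\omega^*$ by deleting unmarked
points. Their marked letters come from the $\tilde v_j$, and their unmarked
factors from the unmarked copies of $v$. One of them differs in value from
$\omega^*$, and forms a switch with it.\qed

\proofof{Theorem~\ref{dichotomy}}
The first claim is Lemma~\ref{translation}. The second follows from
Lemmas~\ref{pump} and~\ref{hard}.

By the same two lemmas, the landmarks are bounded if and only if
$\lambda(X)<2R$ for all patterns. That some $2R-1$ points suffice is
expressible in monadic second-order logic over the word, because $\preceq$ is.
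Whether such a sentence holds in all finite words with a letter other than
$\mathsf b$ is decidable~\cite{buc60}.\qed

\proofof{Corollary~\ref{examples}}
Each operator has a switch with $u$ and $z$ empty, so Lemma~\ref{hard} applies.
In both $\omega$ and $\omega^*$, the mark $y$ is on the first $\neg A$-point
and $x$ on the last $A$-point.

On $\mathsf c^N$, the first two operators make $(i+1,1)$ equivalent to $(i,2)$
and strictly less than $(i+2,1)$. Take $v=\mathsf c$, with $\omega$ a marking
of $v^2$ and $\omega^*$ of $v^3$.

On $(\mathsf{ba})^N$, the $i$-th class of both contractions is the union of the
old classes $2i-1$ and $2i$. Take $v=\mathsf{ba}$, with $\omega$ a marking of
$v$ and $\omega^*$ of $v^2$.

In both cases $x\sim y$ holds with $\omega$ and $y\prec x$ with
$\omega^*$.\qed

\proofof{Theorem~\ref{piecewise}}
By Lemma~\ref{lower}, a set $L$ of size polynomial in $\log|X|$ breaks all
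loops of length $4d$. It also breaks the shorter ones, since inserting
$(y_t,y_t)$ after $(x_t,y_t)$ keeps a loop unbroken. Call the classes of alike
points \emph{cells}. Their number is $q\leq(2|L|+1)^d$.

The claim is that every nonempty $Z\subseteq X$ with at most $e$ nonconstant
coordinates divides into at most $(4q+1)^e$ blocks of the required kind. The
proof is by induction on $e$. If $e=0$, then $Z$ is a single point.

Otherwise, for each cell that meets $Z$, single out the classes of $\sim$ that
contain its least and its greatest points in $Z$. These classes and the runs
between them divide $Z$ into at most $4q+1$ blocks. The classes are flat.

Let $B$ be a nonempty run, and $Y$ the set of points of $Z$ in the cells that
meet $B$. Each of these cells has a point of $Y$ strictly below $B$ and one
strictly above. So for any two of them, equal or not, some point of $Y$ in the
first is strictly less than some point of $Y$ in the second.

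Suppose that each coordinate nonconstant on $Y$ increases on some pair
$x\preceq y$ of $Y$ and decreases on another. List these pairs, at least two
and at most $2d$, in a circle. Between each pair and the next, insert a strict
pair of $Y$ that leads from the cell where the first ends to the cell where the
next begins. This is an unbroken loop of length at most $4d$, a contradiction.

Some coordinate nonconstant on $Y$ is therefore a dictator or an inverse
dictator on $Y$, and so on $B$. If it is nonconstant on $B$, this block is as
required. If not, $B$ has at most $e-1$ nonconstant coordinates, and induction
applies to it.\qed

\proofof{Theorem~\ref{local}}
Suppose that, for all large $N$, more than a fraction $\varepsilon$ of the
windows of side $t$ have no dictator. Then $t\geq2$. Let $T=t+1$. All but a
fraction $o(1)$ of the windows can be enlarged to side $T$ by adding the next
lower rank in every coordinate. Call a pair of points \emph{untied} if they
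differ in every coordinate.

Assume that, in an enlarged window, $x\preceq y$ depends only on $\sigma(x,y)$
for untied pairs. Every tuple of $d$ linear orders of three alternatives is
realized by three points of that window. The operator thus maps such tuples to
orders, respecting independence and unanimous strict preference. Arrow's
theorem~\cite{arr63} says that such a map has a dictator $i$. So $x(i)<y(i)$
implies $x\prec y$ on untied pairs. For any pair of the original window with
$x(i)<y(i)$, lower by one the coordinates of $y$ that equal those of $x$. The
resulting $y'$ satisfies $x\prec y'\preceq y$. The original window has a
dictator.

Therefore, for large $N$, at least a fraction $\varepsilon/2$ of the windows of
side $T$ contain two untied pairs with the same signs and different truth
values of $x\preceq y$. One pair can be turned into the other by steps that
move one coordinate of one point by one, keep the signs and stay in the window.
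Some step changes the truth value.

Relative to the corner of the window, the possible steps are constantly many.
One of them changes the truth value in a fraction at least $\varepsilon'$ of
the windows, where $\varepsilon'>0$ does not depend on $N$. Since the operator
is Pareto, this step always changes it in the same direction.

Let $p(\delta)$ be the probability of $x\preceq x+\delta$, for $x$ uniform
among the points such that $x+\delta$ is in the pattern. Let $\delta$ and
$\delta'$ be the differences $y-x$ at the two ends of the step. Then
\[
|p(\delta)-p(\delta')|\geq\varepsilon'-o(1).
\]
The two vectors have the same signs and differ in a single coordinate $j$. Name
them so that $|\delta'(j)|=|\delta(j)|+1$.

Take $r$ as in the hiding construction and $N=2^{2r}$. Build $d$ histories over
disjoint variables. For $i\neq j$, input $i$ is a sequence of $2r$ variables.
Input $j$ follows the hiding construction. For each $f$, it has $|\delta(j)|+1$
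visible classes, with one hidden class between the first two. These factors are
preceded by $a$ padding classes, and followed by as many as needed to reach
$N$. The position within the padding is held by $2r$ further variables, and
values out of range are sent to a visible class. The profile has polynomial
size and the full pattern.

Draw $a$ uniformly between $0$ and $N-T2^r$. For each $i\neq j$, draw two ranks
of difference $\delta(i)$ uniformly. Let $I_f$ and $J_f$ have these ranks. In
input $j$, let them be in the first and last visible classes of $f$, in the
order given by the sign of $\delta(j)$.

Their points differ by $\delta'$ if $f$ is satisfiable and by $\delta$ if not.
The point of $I_f$ is within statistical distance $o(1)$ of uniform, uniformly
in $f$. The probability of $I_f\leq J_f$ in the result is thus
$p(\delta')+o(1)$ in the first case and $p(\delta)+o(1)$ in the second.

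By Hoeffding's inequality, $O(r)$ independent draws tell the two cases apart
with error below $2^{-r}$. Some fixed sequence of draws then works for all
$2^r$ values of $f$. These draws, the strings for their results, the two
vectors and a threshold are polynomial advice for 3-satisfiability.\qed

\proofof{Theorem~\ref{anonymous}}
A permutation $\rho$ of the coordinates maps the full pattern to itself. By
anonymity, $x\preceq y$ is equivalent to $\rho x\preceq\rho y$. If
$x\prec\rho x$, then $x\prec\rho x\prec\rho^2x\prec\cdots\prec x$, which is
impossible. The same goes for $\rho x\prec x$. Therefore $x\sim\rho x$.

Build $d$ histories over disjoint variables by the hiding construction, each
with $d$ visible and $d$ hidden classes for every $f$. In input $1$, the hidden
classes are between the first two visible ones. In input $d$, one hidden class
precedes the visible ones and the others follow them. In the other inputs, all
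hidden classes follow. The inputs have the same number of classes, so the
pattern is full. The factor of $f$ starts after the same number $a_f$ of
classes in all of them.

Let $I_f$ be in the visible classes $1,2,\ldots,d$ of $f$ in the respective
inputs. Let $J_f$ be in the visible classes $2,\ldots,d,1$. If $f$ is
unsatisfiable, their points are permutations of each other, and the two models
are equivalent in the result.

If $f$ is satisfiable, their points, with $a_f$ subtracted from every
coordinate, are
\[
(1,2,\ldots,d-1,d+1)\qquad\mbox{and}\qquad(d+2,3,\ldots,d,2).
\]
For $d=2$ these are $(1,3)$ and $(4,2)$. Exchanging the first and last
coordinates of the second point makes it strictly greater than the first in
every coordinate. So $I_f<J_f$ in the result. A polynomial string for the
result is again polynomial advice for 3-satisfiability.\qed

\end{document}
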